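# LOCAL MINIMIZERS UNDER LOG-EXPONENTIAL APPROXIMATION OF GENERICALLY PERTURBED SMOOTH SEMI-INFINITE PROGRAMS: A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether local solutions of the log-exponential approximation of a nonconvex semi-infinite program converge to local solutions of that program. The index set is a compact $d$-dimensional manifold without boundary; cubes, balls and simplices are covered by parametrization. The data are $C^\infty$, and the lower-level maximizers may be degenerate or nonisolated. The approximation uses $k$ indices and a smoothing parameter $\rho_k\to\infty$. Suppose that the indices are equidistributed below the scale $\rho_k^{-1/2}$. We prove that, for almost every linear perturbation of the objective and constant perturbation of the right-hand side, the sets of local minimizers of the approximate problems converge to the set of local minimizers of the program. So do the sets of approximate second-order stationary points. Such indices exist whenever $\rho_k=o(k^{2/d})$, and this threshold is sharp. If it is violated, or if one discretizes without smoothing, then for every dense sequence of indices there is a smooth min-max problem whose approximations have local minimizers accumulating at its strict global maximizer, for a set of perturbations of positive measure.

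**Keywords.** Discretization; Local minimizer; Log-exponential approximation; Second-order conditions; Semi-infinite programming.

## 1. INTRODUCTION

A semi-infinite program has finitely many variables and one constraint for each point of an infinite index set. Such problems appear whenever a specification must hold at all times, frequencies or values of an uncertain parameter; see the surveys [13, 16]. We write the problem as

$$\min\ \psi(x)-\langle v,x\rangle\quad\text{subject to}\quad f_t(x)\le b\ \text{ for all }t\in T,\tag{P}$$

where $(v,b)\in\mathbb R^n\times\mathbb R$ are perturbation parameters.

The constraints amount to $f(x)\le b$, where $f:=\sup_{t\in T}f_t$. This function is nonsmooth and expensive to evaluate, so it is usually discretized, smoothed, or both (see [1, 2, 4] and the references therein). Given a dense sequence $\{t_i\}\subset T$, Correa, López and Pérez-Aros [7] replace it by

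$$\varphi_k(x):=\frac1{\rho_k}\ln\Big(\frac1k\sum_{i=1}^k\exp[\rho_kf_{t_i}(x)]\Big).\tag{1.1}$$

Their only requirement on the parameter is the lower bound $\rho_k^{-1}\ln k\to0$. Under suitable assumptions on the data, they show that limits of global minimizers are global minimizers and that limits of stationary points are stationary.

For a nonconvex problem, however, a solver is expected to return a local minimizer or a second-order stationary point. The limit of such points can be as bad as stationarity allows. For instance, let $f_t(x)=-2(t-x)^2-x^2/2$ with $t\in[-1,1]$. The origin is the strict global maximizer of $f$. Yet the maximum of $f_t$ over a uniform grid of step $r$ has a local minimizer at every midpoint of consecutive nodes in $(-2r,2r)$.

The theory of consistent approximations [17] excludes this behavior by assuming that the neighborhoods on which the approximate solutions are optimal do not shrink. Discretization estimates [20] produce approximate solutions near a given solution, but do not rule out others. The critical points of smoothed problems have been studied for finite maxima [12] and, at nondegenerate Karush–Kuhn–Tucker points, for mollifications of the exact supremum function [14]. A failure to preserve local minimizers under a nested log-exponential smoothing appears in [6]. The difficulty specific to semi-infinite programming is the envelope-like effect [15]: part of the curvature of $f$ comes from the motion of the maximizing indices. We know of no result that controls this part of $\nabla^2\varphi_k$ when those indices are degenerate, or that identifies the admissible growth of $\rho_k$.

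In this paper, $T$ is a compact $d$-dimensional manifold without boundary, the data are $C^\infty$, and $\rho_k\to\infty$. We prove that

$$\rho_k=o(k^{2/d})\tag{1.2}$$

is necessary and sufficient for the existence of a dense sequence $\{t_i\}$ with the following property: for all data and almost every $(v,b)$, the sets of local minimizers of the approximate problems converge to the set of local minimizers of (P). Discretization without smoothing never has this property. Thus smoothing, in the right amount, removes false local solutions that discretization creates.

Genericity with respect to $(v,b)$ is meant in the spirit of [19]; see [8, 10] for semialgebraic and definable problems. These perturbations leave the lower-level problems $\max_tf_t(x)$ unchanged, so their solutions may remain degenerate and the usual Laplace expansion is unavailable. Instead, we show that almost maximizing indices can be moved along with $x$, and we integrate by parts in the direction of this motion. The first step uses Yomdin's method of replacing smooth data by Taylor polynomials on small cubes [21, 22].

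The paper is organized as follows. Section 2 collects preliminaries. Section 3 introduces the equidistribution condition on the indices and proves the main estimate, Theorem 3.1, which bounds the curvature of $\varphi_k$ by that of $f$. Section 4 deduces the convergence of local solutions (Theorem 4.1) and proves that (1.2) is necessary (Theorem 4.2). Section 5 contains concluding remarks.

## 2. NOTATION AND PRELIMINARIES

Throughout, $T$ is a compact $C^\infty$ Riemannian manifold without boundary, of dimension $d\ge1$, and $\mu$ is its normalized volume. The functions $\psi$ and $F(t,x):=f_t(x)$ are $C^\infty$ on $\mathbb R^n$ and $T\times\mathbb R^n$, respectively. We write $F_x$ and $F_{xx}$ for the gradient and Hessian in $x$. Gradients and Hessians on $T$ and on $T\times\mathbb R^n$ are Riemannian.

We denote the closed ball by $\mathbb B_r(x)$ and the Lebesgue measure of $E$ by $|E|$. For symmetric matrices, $\preceq$ is the semidefinite order and $A[w]:=\langle w,Aw\rangle$. The positive constants $C,c$ may change from line to line. They never depend on $k$ or on the scale $\delta$ used below.

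**2.1. Variational tools.** The Painlevé–Kuratowski upper and lower limits of sets are denoted by $\operatorname{Ls}$ and $\operatorname{Li}$, and by $\operatorname{Lim}$ when they agree. We refer to [18] for these notions and for convex conjugates.

Let $g:\mathbb R^n\to\mathbb R$ be such that $g-\frac12\|\cdot\|^2$ is convex. Then $\nabla g^*$ is $1$-Lipschitz, and $x=\nabla g^*(z)$ if and only if $z\in\partial g(x)$. At almost every $z$ the map $\nabla g^*$ has a derivative $P$. At such a point $P$ is symmetric, $0\preceq P\preceq I$, and

$$g^*(z+w)=g^*(z)+\langle\nabla g^*(z),w\rangle+\tfrac12P[w]+o(\|w\|^2).\tag{2.1}$$

The Brøndsted–Rockafellar theorem [5] states that, if $z$ is an $\varepsilon$-subgradient of $g$ at $x$ and $s>0$, then some $\zeta\in\mathbb B_s(z)$ satisfies $\|\nabla g^*(\zeta)-x\|\le\varepsilon/s$.

We also use the area formula [11]. In particular, a locally Lipschitz map between spaces of the same dimension sends null sets, and the set where its derivative is singular, to null sets.

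**2.2. Semialgebraic families.** A family of sets $E_a$, or of maps $u_a$, is *semialgebraic* if the set $\{(a,z):z\in E_a\}$, or the map $(a,z)\mapsto u_a(z)$, is semialgebraic. We use three standard facts [9]. Such a family of sets has a uniformly bounded number of connected components. Semialgebraic maps are $C^4$ outside a null set. Semialgebraic selections exist and can be chosen semialgebraically in the parameters.

**Lemma 2.1.** *Let $Q\subset\mathbb R^n$ be a cube and $\delta\in(0,1)$. The following hold with $C$ independent of $a$ and $\delta$.*

*(i) If $E_a\subset Q$ is a semialgebraic family, then $|E_a+\mathbb B_\delta(0)|\le|E_a|+C\delta$.*

*(ii) Let $u_a:\mathbb R^n\to\mathbb R^m$ be a uniformly bounded semialgebraic family vanishing outside $Q$. For all $z$ outside a set of measure at most $C\delta$, the map $u_a$ is $C^4$ around $\mathbb B_\delta(z)$, and $\|D^iu_a\|\le\delta^{-i}$ on this ball for $1\le i\le4$.*

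*Proof.* (i) A line parallel to an axis meets $E_a$ in a bounded number of intervals. Hence thickening by $\delta$ in one coordinate adds at most $C\delta$ to the measure. The thickened sets again form a semialgebraic family, so we can repeat this for each coordinate.

(ii) Along such a line, each component of $u_a$ has a bounded number of intervals of monotonicity. Thus $\int\|Du_a\|\le C$, and $\|Du_a\|\le\delta^{-1}$ outside a set of measure at most $C\delta$. Consider the map equal to $\delta Du_a$ where this inequality holds and to zero elsewhere. It forms a bounded semialgebraic family with parameter $(a,\delta)$, so the argument can be iterated. We find that the points where $u_a$ is not locally $C^4$, or where one of the four inequalities fails, form a semialgebraic family of sets of measure at most $C\delta$. Now apply (i). □

**2.3. The supremum function.** The function $f$ is locally Lipschitz, and by [18, Theorem 10.31],

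$$\partial f(x)=\operatorname{co}\{F_x(t,x):F(t,x)=f(x)\}.\tag{2.2}$$

The next fact is known (cf. [3]); we include its short proof.

**Lemma 2.2.** *The set $\{f(x):0\in\partial f(x)\}$ has measure zero.*

*Proof.* By (2.2) and Carathéodory's theorem, each of its elements is a critical value of the smooth function $(x,t_0,\dots,t_n,s)\mapsto\sum_{i=0}^ns_i^2F(t_i,x)$ on $\mathbb R^n\times T^{n+1}\times\mathbb S^n$. Sard's theorem applies. □

## 3. SECOND-ORDER BEHAVIOR OF THE LOG-EXPONENTIAL APPROXIMATION

We first specify how finely the indices must be distributed.

**Definition 3.1.** Let $\rho_k>0$ with $\rho_k\to\infty$. The sequence $\{t_i\}$ *resolves* $\{\rho_k\}$ if the following holds. For each $k$ there is a finite partition of $T$ into Borel cells of positive measure and diameter at most $r_k$, and each $i\le k$ is assigned to a cell whose closure contains $t_i$, in such a way that

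$$\rho_kr_k^2\to0\qquad\text{and}\qquad\max_A\Big|\frac{N_k(A)}{k\mu(A)}-1\Big|\to0.\tag{3.1}$$

Here $N_k(A)$ is the number of indices assigned to the cell $A$.

**Proposition 3.1.** *There is a dense sequence in $T$ that resolves every sequence $\rho_k\to\infty$ with $\rho_k=o(k^{2/d})$.*

*Proof.* Triangulate $T$, split each simplex into bi-Lipschitz images of a cube, and subdivide the cubes dyadically. This gives nested partitions $\mathcal Q_0=\{T\},\mathcal Q_1,\dots$, where the cells of $\mathcal Q_j$ have diameter at most $C2^{-j}$ and measure at least $c2^{-jd}$.

Send the indices $i=1,2,\dots$ successively down this tree. The *load* of a cell is the number of indices it has received, divided by its measure. From each cell, the current index passes to a child of least load. Let $t_i$ be the common point of the closures of the cells visited by $i$.

The loads of two siblings in $\mathcal Q_j$ never differ by more than $c^{-1}2^{jd}$, and the load of a parent is a weighted mean of the loads of its children. Summing over generations, we get $|N_k(A)/\mu(A)-k|\le C2^{jd}$ for $A\in\mathcal Q_j$. Hence the sequence is dense. To obtain (3.1), use $\mathcal Q_{j_k}$, where $\rho_k^{1/2}2^{-j_k}\to0$ and $2^{j_k}k^{-1/d}\to0$. □

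The following quadrature estimate requires no bound on the gradient of the exponent.

**Lemma 3.1.** *Let $\{t_i\}$ resolve $\{\rho_k\}$, and let $C_0>0$. Then*

$$\frac1k\sum_{i=1}^ke^{u(t_i)}=(1+o(1))\int_Te^u\,d\mu,$$

*uniformly over all $u\in C^2(T)$ with $\|\nabla^2u\|\le C_0\rho_k$.*

*Proof.* Put $\sigma:=\rho_k^{-1/2}$, $\alpha:=r_k/\sigma$ and $G(t):=\sigma\|\nabla u(t)\|$. Then $\alpha\to0$. In normal coordinates at $t$, the geodesic ball $B(t,\sigma)$ contains a cap of measure at least $c\sigma^d$ on which $u\ge u(t)+G(t)/4-C_0$. Therefore

$$e^{u(t)+G(t)/4}\le C\sigma^{-d}\int_{B(t,\sigma)}e^u\,d\mu,$$

and Fubini's theorem gives $\int e^{u+G/4}d\mu\le C\int e^ud\mu$.

If $i$ is assigned to the cell containing $t$, then $|u(t_i)-u(t)|\le\alpha(G(t)+C_0)$ for large $k$. Once $\alpha\le1/8$, this yields

$$|e^{u(t_i)}-e^{u(t)}|\le C\alpha\,e^{u(t)+G(t)/4}.$$

Average over the indices assigned to a cell $A$, integrate over $t\in A$, and sum over the cells. The quadrature rule with weights $\mu(A)/N_k(A)$ thus has relative error at most $C\alpha$. By (3.1), these weights equal $(1+o(1))/k$ uniformly. □

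We compare $\varphi_k$ with

$$\Phi_k(x):=\frac1{\rho_k}\ln\int_Te^{\rho_kF(t,x)}\,d\mu(t).$$

For given $k$ and $x$, let $\mathbb E$ denote expectation under the probability measure proportional to $e^{\rho_kF(\cdot,x)}\mu$. Then

$$\nabla\Phi_k(x)=\mathbb EF_x,\qquad\nabla^2\Phi_k(x)[e]=\mathbb EF_{xx}[e]+\rho_k\operatorname{Var}\langle F_x,e\rangle.\tag{3.2}$$

The same formulas hold for $\varphi_k$, with the expectation $\widehat{\mathbb E}$ obtained by replacing $\mu$ with the empirical measure of $t_1,\dots,t_k$.

**Proposition 3.2.** *Let $\{t_i\}$ resolve $\{\rho_k\}$. Uniformly on bounded sets, as $k\to\infty$:*

*(i) $0\le f-\varphi_k\le C\rho_k^{-1}\ln\rho_k$;*

*(ii) $\nabla\varphi_k-\nabla\Phi_k\to0$;*

*(iii) $\nabla^2\varphi_k\preceq(1+o(1))\nabla^2\Phi_k+o(1)I$.*

*Proof.* Integration over a ball of radius $\rho_k^{-1/2}$ around a maximizer of $F(\cdot,x)$ gives

$$\int_Te^{\rho_k(F(t,x)-f(x))}\,d\mu(t)\ge c\rho_k^{-d/2}.\tag{3.3}$$

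Together with Lemma 3.1, this proves (i).

Next, let $a$ be an entry of $F_x$ or $F_{xx}$. Apply the lemma to $\rho_kF$ and to $\rho_kF+\ln(C+a)$, with $C$ large. We obtain $\widehat{\mathbb E}a-\mathbb Ea\to0$, which proves (ii).

Finally, fix a unit vector $e$ and put $Z:=\rho_k^{1/2}\langle F_x-\mathbb EF_x,e\rangle$. As a function on $T$, it satisfies

$$\|\nabla^2\ln(1+Z^2)\|\le2\|\nabla Z\|^2+\|\nabla^2Z\|\le C\rho_k.$$

The lemma gives $\widehat{\mathbb E}(1+Z^2)=(1+o(1))\mathbb E(1+Z^2)$. The variance of $Z$ under $\widehat{\mathbb E}$ is at most $\widehat{\mathbb E}Z^2$, so (iii) follows from (3.2). □

**3.1. Hessians of the approximating function.** In this subsection we assume that

$$F_{xx}\succeq I\quad\text{on }T\times\mathbb R^n.\tag{3.4}$$

This is a normalization: on a bounded set it can be achieved by adding a quadratic, as we do in Section 4. Put

$$X:=\nabla f^*,\qquad X_k:=\nabla\varphi_k^*.$$

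The map $z\mapsto(X(z),z)$ parametrizes the whole graph of $\partial f$, including the part above the points where $f$ is not differentiable.

For $z$ in a bounded set, $X_k(z)$ is bounded by strong convexity. Since $\varphi_k\le f$, Proposition 3.2(i) shows that $z$ is an $\varepsilon_k$-subgradient of $f$ at $X_k(z)$, where $\varepsilon_k:=C\rho_k^{-1}\ln\rho_k$. In particular,

$$\|X_k(z)-X(z)\|\le\sqrt{2\varepsilon_k}.\tag{3.5}$$

The next lemma concerns $F$ alone. Its last assertion says that almost critical indices can follow the motion of $X$. The exponents are chosen for convenience.

**Lemma 3.2.** *Assume (3.4). For almost every $z$, the map $X$ is differentiable at $z$ and there is a constant $C$ with the following property. For every sufficiently small $\delta\in\{2^{-j}:j\in\mathbb N\}$ there is a $C^4$ map $(Y,M):\mathbb B_\delta(z)\to\mathbb R^n\times\mathbb R$, depending on $\delta$, such that:*

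*(i) $\|Y-X\|+|M-f\circ X|\le\delta^{300}$ and $\nabla M(\zeta)=DY(\zeta)^\top\zeta$ on $\mathbb B_\delta(z)$.*

*(ii) On $\mathbb B_{3\delta^5}(z)$, the derivatives of $(Y,M)$ up to order three are bounded by $C$. The supremum of $\|DY-DX(z)\|$ over this ball tends to zero with $\delta$.*

*(iii) Put $h(t,\zeta):=M(\zeta)-F(t,Y(\zeta))$. If $\zeta\in\mathbb B_\delta(z)$ and $\|\nabla h(t,\zeta)\|\le\delta^{91}$, then for every unit $w\in\mathbb R^n$ there is a tangent vector $\xi$ at $t$ with*

$$\|\xi\|\le C\delta^{-1},\qquad\|\nabla^2h(t,\zeta)(\xi,w)\|\le C\delta^{89}.$$

*Proof.* It suffices to consider $z$ in a fixed cube $Q$. Cover $T$ by finitely many closed coordinate cubes. Let $\kappa:=1/(2n+2d(n+2))$, and subdivide $Q$ and the coordinate cubes into cubes of side comparable to $\delta^\kappa$. Denote the small coordinate cubes by $A_i$, $i\in\mathcal I$.

Fix a small cube $Q'\subset Q$ and a closed ball $B'\supset X(Q')$ of radius $C\delta^\kappa$. On $A_i\times B'$, approximate $F$ in coordinates by a Taylor polynomial $p_i$. We fix the degree, independently of $\delta$, so large that

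$$\|F-p_i\|_{C^2(A_i\times B')}\le\delta^{700}\tag{3.6}$$

for small $\delta$. The functions $g_i:=\max_{s\in A_i}p_i(s,\cdot)$ are strongly convex on $B'$. For nonempty $J\subset\mathcal I$ and $\zeta\in Q'$, define

$$Y_J(\zeta):=\operatorname*{argmin}_{x\in B'}\Big\{\max_{i\in J}g_i(x)-\langle\zeta,x\rangle\Big\},\qquad M_J(\zeta):=\max_{i\in J}g_i(Y_J(\zeta)).$$

Set $(Y,M):=(Y_{\mathcal I},M_{\mathcal I})$. By (3.6) and the strong convexity of $f$, we have $\|Y-X\|\le2\delta^{350}$ on $Q'$. This gives the inequality in (i).

We will consider triples $(Q',J,i)$, where $J$ has at most $n+1$ elements and $i\in\mathcal I$. By the choice of $\kappa$, there are at most $C\delta^{-1/2}$ of them. The objects attached to one triple involve at most $n+2$ polynomials of fixed degree, so they belong to semialgebraic families that do not depend on $\delta$. We divide the rest of the proof into three claims.

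*Claim 1: For $z$ outside a set of measure at most $C\delta^{1/2}$, the ball $\mathbb B_\delta(z)$ lies in one cube $Q'$. On this ball, $(Y,M)=(Y_J,M_J)$ for a single $J$ with at most $n+1$ elements, and this map is $C^4$ with $\|D^l(Y,M)\|\le\delta^{-l}$ for $1\le l\le4$.*

Fix $\zeta\in Q'$ and put $\nu:=M(\zeta)-\langle\zeta,Y(\zeta)\rangle$. The convex sets $\{x\in B':g_i(x)-\langle\zeta,x\rangle<\nu\}$ have empty intersection. By Helly's theorem, so do at most $n+1$ of them. Hence $(Y,M)(\zeta)=(Y_J,M_J)(\zeta)$ for some $J$ of at most that size. For a given $J$, this equality holds exactly when

$$g_i(Y_J(\zeta))\le M_J(\zeta)\quad\text{for all }i\in\mathcal I.\tag{3.7}$$

For each triple, apply Lemma 2.1(ii) to $(Y_J,M_J)$, to the indicator of $Q'$, and to the indicator of the $i$th inequality in (3.7), all extended by zero outside $Q'$. Outside the union of the exceptional sets, these indicators are constant on $\mathbb B_\delta(z)$. This proves the claim.

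The function $\langle\zeta,Y(\zeta)\rangle-M(\zeta)$ is the conjugate of the restriction of $\max_ig_i$ to $B'$, so its gradient is $Y$. This proves the identity in (i).

*Claim 2: Assertion (iii) holds after removing another set of measure at most $C\delta^{1/2}$.*

Fix a triple. Where $(Y_J,M_J)$ is locally $C^4$, let $\Gamma(s,\zeta)$ be the coordinate gradient of $M_J(\zeta)-p_i(s,Y_J(\zeta))$ with respect to $(s,\zeta)$. Let $E$ be the set of such $\zeta\in Q'$ for which there is $s\in A_i$ with $\|\Gamma(s,\zeta)\|\le\delta^{90}$, but no matrix $\Xi$ satisfies

$$\|\Xi\|\le\delta^{-1},\qquad\|D_s\Gamma(s,\zeta)\,\Xi+D_\zeta\Gamma(s,\zeta)\|\le\delta^{89}.\tag{3.8}$$

Choose such a point $s(\zeta)$ semialgebraically in $\zeta$ and in all parameters. Apply Lemma 2.1(ii) to the bounded maps $s(\zeta)$ and $\delta^{-90}\Gamma(s(\zeta),\zeta)$, extended by zero outside $E$.

At an interior point of $E$ that is exceptional for neither map, the chain rule shows that $\Xi=Ds(\zeta)$ satisfies (3.8). This is impossible. Since a semialgebraic set differs from its interior by a null set, we get $|E|\le C\delta$. By Lemma 2.1(i), also $|E+\mathbb B_\delta(0)|\le C\delta$.

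Remove these neighborhoods for all triples. Given $(t,\zeta)$ as in (iii), choose $A_i$ containing a coordinate representative $s$ of $t$. By (3.6) and Claim 1, replacing $F$ with $p_i$ changes the first two derivatives of $h$ by at most $C\delta^{698}$. Hence $\|\Gamma(s,\zeta)\|\le\delta^{90}$, and (3.8) has a solution $\Xi$. The coordinate and Riemannian Hessians of $h$ differ by $O(\|\nabla h\|)$, so $\xi=\Xi w$ satisfies (iii).

*Claim 3: For almost every $z$, all three assertions hold.*

The bounds $C\delta^{1/2}$ are summable over dyadic $\delta$. By the Borel–Cantelli lemma, almost every $z$ satisfies the conclusions of Claims 1 and 2 for all small $\delta$. Fix such a point at which $X$ is differentiable.

Let $\Delta$ be the difference between the maps $(Y,M)$ at scales $\delta$ and $\delta/2$. On $\mathbb B_{\delta/2}(z)$ we have $\|\Delta\|\le2\delta^{300}$ and $\|D^4\Delta\|\le C\delta^{-4}$. The cubic Taylor polynomial of $\Delta$ at $z$ is therefore $O(\delta^{16})$ on $\mathbb B_{\delta^5}(z)$. Consequently,

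$$\|D^l\Delta(z)\|\le C\delta^{16-5l}\le C\delta\qquad(0\le l\le3).$$

Summing over the scales, we see that the derivatives of $(Y,M)$ at $z$ up to order three stay bounded. The bound on the fourth derivative extends this to $\mathbb B_{3\delta^5}(z)$. Finally, for $\zeta$ in that ball and $\|w\|=1$, Taylor's formula and (i) give

$$DY(\zeta)w=\delta^{-5}\big(X(z+\delta^5w)-X(z)\big)+O(\delta^5).$$

The right-hand side tends to $DX(z)w$, which proves (ii). □

We can now prove the main estimate. When $P$ is invertible, it says that $\nabla^2\varphi_k$ is asymptotically at most $P^{-1}$, the Hessian of $f$. The form below remains meaningful where $f$ is not differentiable.

**Theorem 3.1.** *Assume (3.4). There is a null set, depending only on $F$, outside which every $z$ has the following property. The derivative $P:=DX(z)$ exists. If $\{t_i\}$ resolves $\{\rho_k\}$ and $\|z_k-z\|=O(\rho_k^{-1/4})$, then there are matrices $P_k\to P$ such that*

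$$P_k^\top\,\nabla^2\varphi_k(X_k(z_k))\,P_k\preceq P+o(1)I.\tag{3.9}$$

*Proof.* Let $z$ be as in Lemma 3.2 and put $x_k:=X_k(z_k)$. For large $k$, choose the dyadic number $\delta$ with

$$\delta^{200}\le\rho_k^{-1}<(2\delta)^{200},$$

and take $Y,M,h$ from the lemma. The expectation $\mathbb E$ is taken at $x_k$.

*Claim 1: There is $\zeta\in\mathbb B_{2\delta^5}(z)$ with $\|x_k-Y(\zeta)\|\le\delta^{194}$. Moreover, the complement of*

$$T':=\{t\in T:h(t,\zeta)\le\delta^{194}\}$$

*has probability $O(\delta^N)$ for every $N$.*

Recall that $z_k$ is an $\varepsilon_k$-subgradient of $f$ at $x_k$. The Brøndsted–Rockafellar theorem gives $\zeta\in\mathbb B_{\delta^5}(z_k)$ with

$$\|X(\zeta)-x_k\|\le C\delta^{195}\ln(1/\delta).$$

Since $\|z_k-z\|=O(\delta^{50})$, the first assertion follows from Lemma 3.2(i). The same estimates show that $T'$ contains every $t$ with $f(x_k)-F(t,x_k)\le\delta^{195}$. By (3.3), the remaining indices have probability at most $C\rho_k^{d/2}\exp(-c\delta^{-5})$.

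From now on $\zeta$ is fixed. For a unit vector $w$, denote by $h_w$ and $h_{ww}$ the first and second derivatives of $h(t,\cdot)$ at $\zeta$ in the direction $w$. For a vector field $\xi$ and a function $a$ on $T$, write $\xi a$ for the derivative of $a$ along $\xi$. All estimates below are uniform in $w$.

*Claim 2: There is a smooth vector field $\xi$ on $T$, with $\|\xi\|\le C\delta^{-1}$ and $|\operatorname{div}\xi|\le C\delta^{-21}$, such that on $T'$*

$$|h_w|\le C\delta^{97},\qquad|h_{ww}+\xi h_w|\le C\delta^{19},\qquad|h_w+\xi h|\le C\delta^{106}.\tag{3.10}$$

On $T\times\mathbb B_{3\delta^5}(z)$, the function $h$ has bounded derivatives up to order three. It also satisfies $h\ge-C\delta^{300}$, because $F\le f$. Let $t\in T'$, and let $V$ be a tangent vector at $(t,\zeta)$ whose $\mathbb R^n$-component has norm at most one. Taylor's formula along the geodesics with velocities $\pm V$ gives

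$$|\langle\nabla h,V\rangle|\le\frac{2\delta^{194}}s+s\,|\nabla^2h[V]|+Cs^2\|V\|^3\qquad(0<s\le\delta^5).\tag{3.11}$$

Taking $\|V\|=1$ and $s=\delta^{97}$, we get $\|\nabla h\|\le C\delta^{97}$ on $T'$. This proves the first inequality in (3.10) and makes Lemma 3.2(iii) applicable.

Take a smooth partition of unity on $T$ subordinate to balls of radius $\delta^{20}$, with bounded overlap and gradients $O(\delta^{-20})$. In each ball that meets $T'$, choose a point of $T'$ and the vector given there by Lemma 3.2(iii). Extend this vector to the ball with constant coefficients in normal coordinates. On the other balls take the zero field. Let $\xi$ be the combination of these fields by the partition of unity. It satisfies the stated bounds on $\|\xi\|$ and $\operatorname{div}\xi$.

Since the third derivatives of $h$ are bounded, each local field $\xi'$ on a ball meeting $T'$ satisfies $\|\nabla^2h(\xi',w)\|\le C\delta^{19}$ throughout that ball. This inequality is preserved by convex combinations, so

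$$\|\nabla^2h(\xi,w)\|\le C\delta^{19}\quad\text{on }T'.$$

Pairing with $(0,w)$ gives the second inequality in (3.10). Pairing with $V=(\xi,w)$ gives $|\nabla^2h[V]|\le C\delta^{18}$. The third inequality now follows from (3.11) with $s=\delta^{88}$.

*Claim 3: $\rho_k\mathbb Eh_w^2=\mathbb Eh_{ww}+O(\delta^3)$.*

The divergence theorem, applied to $h_we^{\rho_kF(\cdot,x_k)}\xi$, gives

$$\mathbb E\big[\xi h_w+h_w\operatorname{div}\xi+\rho_kh_w\,\xi F(\cdot,x_k)\big]=0.$$

All integrands are bounded by a fixed power of $\delta^{-1}$, so the complement of $T'$ is negligible by Claim 1. On $T'$, Claims 1 and 2 yield

$$\xi F(\cdot,x_k)=-\xi h+O(\delta^{193})=h_w+O(\delta^{106}).$$

The three terms in the expectation are therefore $-h_{ww}+O(\delta^{19})$, $O(\delta^{76})$ and $\rho_kh_w^2+O(\delta^{-200+97+106})$. This proves the claim.

To finish, put $P_k:=DY(\zeta)$ and $e:=P_kw$. By Lemma 3.2(ii), $P_k\to P$, and $a:=D^2Y(\zeta)(w,w)$ is bounded. The identity in Lemma 3.2(i) gives

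$$h_w=\langle\zeta-F_x,e\rangle,\qquad h_{ww}=\langle w,e\rangle+\langle\zeta-F_x,a\rangle-F_{xx}[e],$$

where the derivatives of $F$ are evaluated at $(t,Y(\zeta))$. Evaluating them at $(t,x_k)$ changes them by $O(\delta^{194})$. A variance is at most the second moment about any constant, so (3.2) and Claim 3 give

$$\begin{aligned}\nabla^2\Phi_k(x_k)[e]&\le\mathbb EF_{xx}[e]+\rho_k\mathbb Eh_w^2+o(1)\\&=\langle w,P_kw\rangle+\langle\zeta-\nabla\Phi_k(x_k),a\rangle+o(1).\end{aligned}$$

By Proposition 3.2(ii), $\nabla\Phi_k(x_k)=z_k+o(1)$. Both $z_k$ and $\zeta$ tend to $z$, so the last expression equals $P[w]+o(1)$. Proposition 3.2(iii) now gives (3.9). □

In the mean, the one-sided estimate improves to convergence. This is a second-order counterpart of [7, Theorem 3.2].

**Corollary 3.1.** *Assume (3.4) and let $\{t_i\}$ resolve $\{\rho_k\}$. Then $\nabla^2\varphi_k^*\to\nabla^2f^*$ in $L^1_{\rm loc}(\mathbb R^n)$.*

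*Proof.* Take $z_k=z$ in Theorem 3.1 and put $H_k:=\nabla^2\varphi_k(X_k(z))$. Expanding $(P_k-H_k^{-1})^\top H_k(P_k-H_k^{-1})\succeq0$, we get

$$DX_k(z)=H_k^{-1}\succeq P_k+P_k^\top-P_k^\top H_kP_k\succeq DX(z)-o(1)I.$$

Thus the negative part of the bounded symmetric matrix $DX_k-DX$ tends to zero almost everywhere, and hence in $L^1_{\rm loc}$. The integral of $\operatorname{tr}(DX_k-DX)$ over any cube tends to zero, by (3.5) and the divergence theorem. Hence the positive part also tends to zero in $L^1_{\rm loc}$. □

## 4. APPLICATION TO SEMI-INFINITE PROGRAMMING

We now drop (3.4) and compare (P) with

$$\min\ \psi(x)-\langle v,x\rangle\quad\text{subject to}\quad\varphi_k(x)\le b.\tag{P$_k$}$$

Let $\mathcal L$ and $\mathcal L_k$ be the sets of local minimizers of (P) and (P$_k$). To cover inexact computation, put $\tau_k:=\rho_k^{-1/4}$. The set $\mathcal S_k$ of *approximate second-order stationary points* consists of all $x$ satisfying one of the following conditions:

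(a) $\varphi_k(x)\le b$, $\ \|\nabla\psi(x)-v\|\le\tau_k$, and $\nabla^2\psi(x)\succeq-\tau_kI$.

(b) $|\varphi_k(x)-b|\le\tau_k$, and there is $\lambda\ge0$ such that $\|\nabla\psi(x)-v+\lambda\nabla\varphi_k(x)\|\le\tau_k$ and

$$\big(\nabla^2\psi(x)+\lambda\nabla^2\varphi_k(x)\big)[u]\ge-\tau_k\|u\|^2\quad\text{for all }u\perp\nabla\varphi_k(x).$$

**Theorem 4.1.** *Let $T$ be a compact manifold without boundary and let $F$ and $\psi$ be $C^\infty$. There is a null set in $\mathbb R^n\times\mathbb R$, depending only on $F$ and $\psi$, outside which every $(v,b)$ has the following property. Whenever $\{t_i\}$ resolves $\{\rho_k\}$,*

$$\operatorname{Lim}\mathcal L_k=\operatorname{Lim}\mathcal S_k=\mathcal L.$$

*Proof.* It suffices to prove the assertion in the open ball $\|x\|<R$, for each $R\in\mathbb N$. Multiply $F$ by a compactly supported smooth function of $x$ that equals one on this ball, and add $\frac K2\|x\|^2$, with $K$ so large that (3.4) holds. On the ball, the new supremum function is $g=f+\frac K2\|\cdot\|^2$, and its approximation is $g_k=\varphi_k+\frac K2\|\cdot\|^2$. Put

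$$X:=\nabla g^*,\qquad X_k:=\nabla g_k^*,\qquad p(z):=z-KX(z).$$

The pairs $(X(z),p(z))$ with $\|X(z)\|<R$ form the graph of $\partial f$ over the ball. For such $z$ and $\lambda\in\mathbb R$, define the locally Lipschitz map

$$\Theta(z,\lambda):=\big(\nabla\psi(X(z))+\lambda p(z),\ f(X(z))\big).$$

Suppose that $P=DX(z)$ exists, and write $p=p(z)$ and $H=\nabla^2\psi(X(z))$. The identity $g(X(z))=\langle z,X(z)\rangle-g^*(z)$ shows that $f\circ X$ has gradient $Pp$ at $z$. Hence

$$D\Theta(z,\lambda)(w,\ell)=\big(HPw+\lambda(w-KPw)+\ell p,\ \langle p,Pw\rangle\big).\tag{4.1}$$

By the area formula, Sard's theorem and Lemma 2.2, almost every $(v,b)$ has these properties:

- At every $(z,\lambda)\in\Theta^{-1}(v,b)$, Theorem 3.1 applies to $z$, $\lambda\ne0$, and $D\Theta(z,\lambda)$ is invertible.
- $\nabla^2\psi(x)$ is invertible whenever $\nabla\psi(x)=v$.
- $0\notin\partial f(x)$ whenever $f(x)=b$.

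Fix such a pair. For $(z,\lambda)\in\Theta^{-1}(v,b)$, define

$$q(w):=H[Pw]+\lambda\big(P[w]-K\|Pw\|^2\big),\qquad W:=\{w:\langle p,Pw\rangle=0\}.$$

Note that $Pp\neq0$, since (4.1) is invertible.

*Claim 1: If $\lambda>0$ and $q\ge0$ on $W$, then $\bar x:=X(z)$ belongs to $\mathcal L$.*

We first show that $q(w)>0$ whenever $w\in W$ and $Pw\ne0$. If $w\in W$ and $q(w)=0$, then $w$ minimizes $q$ on $W$. Hence, for some $\ell$,

$$P\big(HPw+\lambda(w-KPw)+\ell p\big)=0.$$

Write the vector in parentheses as $\lambda w_0$, with $w_0\in\ker P$. By (4.1), $D\Theta(z,\lambda)(w-w_0,\ell)=0$. Thus $w=w_0$ and $Pw=0$.

Now suppose that $\bar x\notin\mathcal L$. Then there are feasible points $x_j=\bar x+s_ju_j$ with smaller objective value, where $s_j\downarrow0$, $\|u_j\|=1$ and $u_j\to u$. Feasibility gives $\langle p,u\rangle\le0$. Since $\nabla\psi(\bar x)-v=-\lambda p$, the objective gives the reverse inequality. So $\langle p,u\rangle=0$.

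For any $w$, Fenchel's inequality $g(x_j)\ge\langle z+s_jw,x_j\rangle-g^*(z+s_jw)$ and (2.1) yield

$$f(x_j)-f(\bar x)\ge s_j\langle p,u_j\rangle+\tfrac12s_j^2\big(2\langle w,u\rangle-P[w]-K+o(1)\big).$$

Multiply by $\lambda$ and add the Taylor expansion of the objective. The first-order terms cancel, and we obtain

$$0\ge H[u]+\lambda\big(2\langle w,u\rangle-P[w]-K\big)\quad\text{for all }w.$$

This forces $u\perp\ker P$, so we can choose $w$ with $Pw=u$. Then $w\in W$, $Pw\ne0$ and $q(w)\le0$, a contradiction.

*Claim 2: Every $\bar x\in\operatorname{Ls}\mathcal S_k$ with $\|\bar x\|<R$ belongs to $\mathcal L$.*

Let $x_k\in\mathcal S_k$ tend to $\bar x$ along a subsequence; we pass to further subsequences without relabeling. If (a) holds infinitely often, then $\bar x$ is feasible, $\nabla\psi(\bar x)=v$, and $\nabla^2\psi(\bar x)$ is positive semidefinite and invertible. Hence $\bar x\in\mathcal L$.

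Otherwise (b) holds, with multipliers $\lambda_k$. The vectors $z_k:=\nabla\varphi_k(x_k)+Kx_k$ are bounded, so we may assume that $z_k\to z$. We have $x_k=X_k(z_k)$, and (3.5) gives $\|x_k-X(z_k)\|=O(\tau_k)$. It follows that $\bar x=X(z)$, $f(\bar x)=b$, and

$$\nabla\varphi_k(x_k)\to p(z)\in\partial f(\bar x).\tag{4.2}$$

This limit is nonzero. Hence the multipliers are bounded, and we may assume that $\lambda_k\to\lambda$. Condition (b) and Proposition 3.2(i) now give

$$\Theta(z_k,\lambda_k)=(v,b)+O(\tau_k).$$

Thus $\Theta(z,\lambda)=(v,b)$ and $\lambda>0$. Since $D\Theta(z,\lambda)$ is invertible, $\|z_k-z\|=O(\tau_k)$.

Apply Theorem 3.1 to $g_k$, setting $z_k=z$ for the omitted indices. The resulting matrices satisfy $P_k^\top\nabla\varphi_k(x_k)\to Pp\ne0$. Therefore each $w\in W$ is the limit of vectors $w_k$ with $P_kw_k\perp\nabla\varphi_k(x_k)$. Take $u=P_kw_k$ in (b) and use (3.9), recalling that $\nabla^2\varphi_k=\nabla^2g_k-KI$. In the limit we get $q(w)\ge0$. By Claim 1, $\bar x\in\mathcal L$.

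*Claim 3: Every $\bar x\in\mathcal L$ with $\|\bar x\|<R$ belongs to $\operatorname{Li}\mathcal L_k$.*

Since $0\notin\partial f$ on $\{f=b\}$, the multiplier rule holds at every local minimizer. So each local minimizer near $\bar x$ either solves $\nabla\psi(x)=v$ or equals $X(z)$ for some $(z,\lambda)\in\Theta^{-1}(v,b)$. In the second case $(z,\lambda)$ stays bounded, because $\partial f$ is locally bounded and has closed graph. The solutions of both equations are isolated, as the derivatives there are invertible. Hence $\bar x$ is isolated in $\mathcal L$, and so it is a strict local minimizer.

Choose a closed ball around $\bar x$ on which $\bar x$ is the unique solution of (P). Since $\varphi_k\le f$, the point $\bar x$ is feasible for (P$_k$). By uniform convergence, the minimizers of (P$_k$) over this ball tend to $\bar x$. For large $k$ they are interior to the ball, so they belong to $\mathcal L_k$. This proves the claim.

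Finally, the argument for (4.2) shows that, on any compact subset of the open ball and for large $k$, $\nabla\varphi_k$ does not vanish where $\varphi_k=b$. On that subset, the classical second-order necessary conditions give $\mathcal L_k\subset\mathcal S_k$. Together with Claims 2 and 3, this completes the proof. □

For min-max problems, we also obtain convergence in the mean of the number of stationary points.

**Corollary 4.1.** *Let $T$ and $F$ be as in Theorem 4.1, and let $\{t_i\}$ resolve $\{\rho_k\}$.*

*(i) For almost every $v$, the sets of local minimizers of $\varphi_k-\langle v,\cdot\rangle$ converge to the set of local minimizers of $f-\langle v,\cdot\rangle$.*

*(ii) For every continuous, compactly supported $\theta\ge0$,*

$$\int_{\mathbb R^n}\Big|\sum_{x:\,\nabla\varphi_k(x)=v}\theta(x)-\sum_{x:\,v\in\partial f(x)}\theta(x)\Big|\,dv\to0.$$

*Proof.* (i) Apply Theorem 4.1, in the variables $(x,\beta)$, to

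$$\min\ (1-v_0)\beta-\langle v',x\rangle\quad\text{subject to}\quad f_t(x)-\beta\le b\ \text{ for all }t\in T.\tag{4.3}$$

For $v_0<1$, its local minimizers are the points $(x,f(x)-b)$ where $x$ is a local minimizer of $f-\langle v'/(1-v_0),\cdot\rangle$. The same holds for the approximate problems, with $\varphi_k$ in place of $f$. By Fubini's theorem, we can fix $v_0<1$ and $b$ so that the theorem applies for almost every $v'$.

(ii) Use the notation of the preceding proof, with $\theta$ supported in $\|x\|<R$. Denote the two sums by $n_k(v)$ and $n(v)$. By the area formula, (3.5) and Corollary 3.1,

$$\int n_k\,dv=\int\theta(X_k)\,|\det(I-K\,DX_k)|\,dz\ \to\ \int\theta(X)\,|\det(I-K\,DX)|\,dz=\int n\,dv.$$

Here the integrands in $z$ are uniformly bounded and vanish outside a fixed bounded set.

For almost every $v$, the derivative of $p$ is invertible at each point of $p^{-1}(v)$, so each such point has nonzero local degree. It is therefore a limit of solutions of $z-KX_k(z)=v$. Thus $\liminf n_k\ge n$ almost everywhere, and dominated convergence gives $\int(n-n_k)_+\to0$. Since $|n_k-n|=n_k-n+2(n-n_k)_+$, the result follows. □

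**Remark 4.1 (index sets with boundary).** Theorem 4.1 places no condition on the maximizers of $F(\cdot,x)$, so it can be transported by any smooth map $\gamma:T\to\mathbb R^m$. Thus it applies to smooth data on the index set $\gamma(T)$, with the indices $\gamma(t_i)$. The cube $[-1,1]^d$ is the image of a torus under coordinatewise cosines. The $d$-dimensional ball and simplex are images of $\mathbb S^d$ under a projection and under coordinatewise squares, respectively.

**4.1. Sharpness of the threshold.** In the next theorem we allow $\rho_k=+\infty$, which stands for the plain discretization $\varphi_k=\max_{i\le k}f_{t_i}$.

**Theorem 4.2.** *Let $\{t_i\}$ be any dense sequence in $T$, and suppose that $\limsup_k\rho_kk^{-2/d}>0$. Then there are $F\in C^\infty(T\times\mathbb R)$ and a set $V\subset\mathbb R$ of positive measure with the following property. For every $v\in V$, the point $-v$ is the strict global maximizer of $f(x)-vx$, and it is the limit, along a subsequence, of local minimizers of $\varphi_k(x)-vx$.*

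*Proof.* We consider only large $k$ in a subsequence along which $\rho_k\ge c_0k^{2/d}$, with $c_0>0$. Choose a smooth map $\chi:T\to\mathbb R^d$ that sends an open set $U$ diffeomorphically onto the open ball of radius $3$ about the origin. Choose a smooth $\omega\ge0$ whose zero set is $U\cap\chi^{-1}(\mathbb B_2(0))$. For $p\in\mathbb R^d$, put

$$D_t(p):=\big(\|\chi(t)-p\|^2+\omega(t)^2\big)^{1/2},\qquad D(p):=\min_{i\le k}D_{t_i}(p).$$

By density, $\eta_k:=\max_{\mathbb B_1(0)}D\to0$. By compactness, $D_t(p)$ is bounded away from zero when $\omega(t)>0$ and $\|p\|\le1$. Hence, on $\mathbb B_1(0)$, the function $D$ is the distance to the finite set $S:=\{\chi(t_i):i\le k,\ \omega(t_i)=0\}$. All points constructed below lie within $O(\eta_k)$ of $\mathbb B_{1/2}(0)$, and hence in $\mathbb B_1(0)$.

*Claim 1: There are $c_1>0$, depending only on $d$, and a set $E_k\subset\mathbb B_1(0)$ with $|E_k|\ge c_1$, such that the following holds. For each $p\in E_k$ there are $\ell\in(0,\eta_k]$, a unit vector $e_0$, and numbers $-12\ell\le x_-<0<x_+\le12\ell$ with*

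$$D(p)\ge\tfrac34\ell,\qquad D(p+x_\pm e)\le\tfrac14\ell\quad\text{for all unit }e\text{ with }\|e-e_0\|\le\tfrac1{100}.\tag{4.4}$$

Call $q$ *maximal* if $D(q)>0$ and $D\le2D(q)$ on $\mathbb B_{9D(q)}(q)$. Start at a point of $\mathbb B_{1/2}(0)\setminus S$. While the current point $q$ is not maximal, move to a point of $\mathbb B_{9D(q)}(q)$ where $D$ is more than twice as large. The values of $D$ grow geometrically, so the total displacement is at most $18\eta_k$ and the process stops. The final point $q$ is within $9D(q)$ of the start.

Thus the balls $\mathbb B_{9D(q)}(q)$ around the final points cover $\mathbb B_{1/2}(0)\setminus S$. By Vitali's covering lemma, there is a countable disjoint subfamily for which $\sum D(q)^d$ is bounded below by a positive constant depending only on $d$.

For a center $q$ in this subfamily, put $\ell:=D(q)$ and choose $s\in S$ with $\|s-q\|=\ell$. By maximality, some $s'\in S$ lies within $2\ell$ of $q+9(q-s)$. Then $0<\|s'-s\|\le12\ell$, and the point $m:=s+(s'-s)/10$ lies within $\ell/5$ of $q$. Let $e_0$ be the direction of $s'-s$, and define $x_\pm$ by $s=m+x_-e_0$ and $s'=m+x_+e_0$. Then (4.4) holds for all $p\in\mathbb B_{\ell/100}(m)$. These small balls are disjoint, and we take $E_k$ to be their union.

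For $a>0$, define

$$U_k(p):=\frac1{\rho_k}\ln\sum_{i=1}^k\exp\Big[-\frac{a\rho_k}2D_{t_i}(p)^2\Big],$$

with $U_k:=-\frac a2D^2$ if $\rho_k=+\infty$.

*Claim 2: If $a$ is large enough, there are Borel sets $B_k\subset\mathbb B_1(0)\times\mathbb S^{d-1}$, of measure bounded away from zero, such that for $(p,e)\in B_k$ the function $x\mapsto U_k(p+xe)-x^2/2$ has a local minimizer in $[-12\eta_k,12\eta_k]$.*

For finite $\rho_k$, Markov's inequality shows that the set of $p$ with

$$\sum_{i=1}^k\exp\Big[-\frac{a\rho_k}4D_{t_i}(p)^2\Big]>1$$

has measure at most $k(4\pi/(a\rho_k))^{d/2}\le(4\pi/(ac_0))^{d/2}$. Fix $a\ge700$ so that this is at most $c_1/2$. Outside that set, $U_k(p)\le-\frac a4D(p)^2$. If $\rho_k=+\infty$, this inequality holds everywhere. In both cases, $U_k\ge-\frac a2D^2$ everywhere.

Let $B_k$ consist of the pairs $(p,e)$ where $p\in E_k$ lies outside the exceptional set and $e$ is as in (4.4). For these pairs,

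$$U_k(p+x_\pm e)-U_k(p)\ge\Big(\frac9{64}-\frac1{32}\Big)a\ell^2>72\ell^2\ge\frac{x_\pm^2}2.$$

The function in the claim is thus smaller at $0$ than at both $x_-$ and $x_+$. Its minimum over $[x_-,x_+]$ is attained in the interior, which proves the claim.

The ambient space has finite measure, so the pairs that belong to infinitely many $B_k$ form a set $B$ of positive measure. By Fubini's theorem, there are a unit vector $e$ and a vector $y\perp e$ for which $V:=\{v:(y-ve,e)\in B\}$ has positive measure. Define

$$F(t,x):=-\frac a2D_t(y+xe)^2-\frac{x^2}2.$$

Then $f(x)\le-x^2/2$, with equality when $y+xe\in\mathbb B_2(0)$. Hence $-v$ is the strict global maximizer of $f(x)-vx$ for each $v\in V$. On the other hand, up to an additive constant,

$$\varphi_k(x)-vx=U_k(y+xe)-\tfrac12(x+v)^2.$$

By Claim 2, for infinitely many $k$ this function has a local minimizer within $12\eta_k$ of $-v$. □

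**Remark 4.2.** The proof also applies to any compact index set in $\mathbb R^d$ with nonempty interior. Take $\omega=0$ and an affine map $\chi$ whose image contains $\mathbb B_2(0)$. The resulting $F$ is a quadratic polynomial.

**Corollary 4.2.** *Let $T$ be a compact $d$-dimensional manifold without boundary, and let $\rho_k>0$ tend to infinity. The following are equivalent.*

*(i) $\rho_k=o(k^{2/d})$.*

*(ii) There is a dense sequence $\{t_i\}\subset T$ such that $\operatorname{Lim}\mathcal L_k=\mathcal L$ for every $n$, all $C^\infty$ data $F$ and $\psi$, and almost every $(v,b)$.*

*Proof.* Proposition 3.1 and Theorem 4.1 show that (i) implies (ii). If (i) fails, take any dense sequence and the data given by Theorem 4.2. Convergence then fails for problem (4.3) whenever $v_0<1$ and $v'/(1-v_0)\in V$. These parameters $(v',v_0,b)$ form a set of positive measure. □

## 5. CONCLUDING REMARKS

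We have studied the approximation (1.1) for $C^\infty$ data on a compact $d$-dimensional manifold without boundary. No convexity and no nondegeneracy of the lower-level problems were assumed. The conclusions are the following.

- If the indices resolve $\{\rho_k\}$, then for almost every $(v,b)$ the sets of local minimizers and of approximate second-order stationary points of (P$_k$) converge to the set of local minimizers of (P).
- A single sequence of indices resolves every $\rho_k\to\infty$ with $\rho_k=o(k^{2/d})$. For this sequence, the condition $\rho_k^{-1}\ln k\to0$ is not needed.
- If $\rho_k$ is not $o(k^{2/d})$, and in particular without smoothing, every dense sequence fails on some smooth problem, for a set of perturbations of positive measure.
- Two questions are left open. We have not determined the least smoothness under which Theorem 4.1 holds. Also, Theorem 4.2 concerns equal weights and indices chosen independently of the data, so it does not cover adaptive discretizations.
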